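# Double-Sparse Coding up to Linear Sparsity: A Dimension-Free Algorithm and a Quartic Computational Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

In double-sparse coding, a dictionary of $m$ atoms in $\mathbb R^n$ is the product of a known base dictionary and an unknown matrix with $r$ nonzero entries per column. Each sample combines about $k$ atoms. Nguyen, Wong and Hegde gave the first provable algorithm, for an orthonormal base, $r=O(\log n)$, and $k$ below $\sqrt n$. We remove all three restrictions. Our polynomial-time algorithm accepts any base dictionary, however redundant or coherent, any $r$, and any $k$ up to a constant fraction of $m$. For atoms that are spread out over the base, it uses $\widetilde O(mr/k+k^2r^4/m^2)$ samples. At linear sparsity it uses $\widetilde O(r^4)$ samples without this condition, so the dimension enters only through logarithms. We then prove that the term $k^2r^4/m^2$ is necessary for low-degree polynomial estimators when $kr\gg m$ and $r\le\sqrt n$, even for noiseless data. Exhaustive search needs only $\widetilde O(mr/k)$ samples. In the low-degree model, double-sparse coding therefore has a statistical–computational gap of $(kr/m)^3$, which at linear sparsity separates $r$ from $r^4$.

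## 1. Introduction

### 1.1 Motivation

Sparse coding seeks a dictionary $D\in\mathbb R^{n\times m}$ from samples $y=Dx+\varepsilon$ whose codes $x$ have about $k$ nonzero entries. An unstructured dictionary has $mn$ parameters, which is too many for large signals. Rubinstein et al. (2010) proposed the *double-sparse* model
$$D=\Phi A,$$
in which $\Phi$ is known and each column of $A$ has at most $r$ nonzero entries. Sulam et al. (2016) used it to learn dictionaries for large images. The hope is that the cost of learning depends on $r$ in place of $n$.

Nguyen, Wong and Hegde (2017) gave the first rigorous support for this hope. They lowered the $\widetilde O(mk)$ sample bound of Arora et al. (2015) to $\widetilde O(mr)$. Their theorem has three restrictions, and they pose the first two as open problems.

1. ***Very sparse atoms.*** For overcomplete $A$, it needs $r=O(\log n)$.
2. ***An orthonormal base.*** The bases used in practice are often redundant and coherent.
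3. ***Very sparse codes.*** It needs $k$ below $\sqrt n$, so that inner products between samples reveal shared atoms.

Other results on sparse dictionaries require special structure. Arora et al. (2014) learn certain sparse dictionaries in quasi-polynomial time. Neyshabur and Panigrahy (2013) and Abrahamsen and Rigollet (2018) treat random sparse matrices. Murray and Tanner (2020) recover a random binary expander from $\widetilde O(m/k)$ noiseless samples, in a setting where the atoms in a sample have nearly disjoint supports.

Take $m\asymp n$. Once $kr\gg m$, a typical coordinate of a sample mixes many atoms, and the data no longer look sparse. Moment methods can learn dictionaries with $k$ proportional to $m$ (Barak et al., 2015; Ma et al., 2016; Schramm and Steurer, 2017), but they use $\mathrm{poly}(n)$ samples and gain nothing from a sparse $A$. This paper asks how much double sparsity is worth to an efficient learner in that regime.

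### 1.2 Our Contributions

1. **An algorithm without the three restrictions.** We recover every atom of any incoherent dictionary with bounded spectral norm. A small constant coherence suffices. The base $\Phi$ is arbitrary, and the columns of $A$ need only have $\ell_1$-norm at most $\sqrt r$. When the noise variance is $O(k/m)$, the sample size is
$$\widetilde O\Big(\frac{k^2r^4}{m^2}+\frac{m\,r^4\nu^6}{k}\Big),$$
where $\nu\in[r^{-1/2},1]$ is the largest correlation between an atom and a base vector. We call the atoms *flat* if $\nu=\widetilde O(r^{-1/2})$. The second term is then $\widetilde O(mr/k)$.

2. **A matching computational lower bound.** Let $kr\gg m$ and $r\le\sqrt n$. We construct a distribution over flat $r$-sparse dictionaries on which estimators of polylogarithmic degree need $\widetilde\Omega(k^2r^4/m^2)$ samples. The data are noiseless, and all atoms are $r$-sparse with equally sparse codes.

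3. **A gap.** With unlimited computation, $\widetilde O(mr/k)$ samples suffice for all dictionaries in the model.

| Setting | Reference | Base $\Phi$ | $r$ | $k$ | Samples |
|---|---|---|---|---|---|
| Regular | Arora et al. (2015) | – | – | $\widetilde O(\sqrt n)$ | $\widetilde O(mk)$ |
| Regular | Ma et al. (2016) | – | – | up to $\Theta(m)$ | $\mathrm{poly}(n)$ |
| Square ICA | Auddy and Yuan (2023) | – | – | $m$ | $\widetilde O(n^2)$ |
| Double-sparse | Nguyen et al. (2017) | orthonormal | $O(\log n)$ | $\widetilde O(\sqrt n)$ | $\widetilde O(mr)$ |
| Double-sparse | This paper, flat atoms | any | any | up to $\Theta(m)$ | $\widetilde O(mr/k+k^2r^4/m^2)$ |
| Double-sparse | This paper, all atoms | any | any | up to $\Theta(m)$ | $\widetilde O(mr^4/k)$ |
| Double-sparse | This paper, low-degree bound | $I$ | $\le\sqrt n$ | $\gg m/r$ | $\widetilde\Omega(k^2r^4/m^2)$ |

*Table 1: Sample sizes for efficient learning without noise. The models for the codes differ in their details.*

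The lower bound is a theorem about polynomial estimators. Such bounds are the standard evidence for average-case hardness (Schramm and Wein, 2022; Wein, 2025), but they do not exclude every polynomial-time algorithm. Our algorithm is also of theoretical interest only, since its running time is a polynomial of large degree.

### 1.3 Techniques

The fourth cumulant of the data is, after scaling, $K=\sum_i\kappa_id_i^{\otimes4}$, where the $d_i$ are the atoms. With so few samples, the empirical cumulant is accurate only when all four arguments are sparse over $\Phi$. Tensor decomposition algorithms need to evaluate it in dense directions.

We repair the estimate with a semidefinite program. An $\ell_1$ constraint is familiar from sparse PCA (d'Aspremont et al., 2007). Here we impose one on *every* contraction $K(v,v,\cdot,\cdot)$ simultaneously, through a single matrix inequality. Applying the error tensor twice then shows that accuracy in sparse directions implies accuracy in all directions (Lemma 2). We extract the atoms by Gaussian contraction, as in Ma et al. (2016), and refine them by residual removal, as in Anandkumar et al. (2014). The entrywise accuracy we need, $r^{-2}$, is the one found by Choo and d'Orsi (2021) for sparse tensor PCA. Their components must have disjoint supports, while ours may overlap arbitrarily.

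For the lower bound, the obvious instance is block diagonal with dense $r\times r$ blocks. The bound of Auddy and Yuan (2023) for independent component analysis (ICA) then suggests a threshold of $r^2$ at linear sparsity. We show that blocks of dimension nearly $r^2$, filled with random $r$-sparse atoms, are much harder. They require $(k/m)^2$ times the square of their dimension. This is the rate for one sparse source in a Gaussian background of that dimension (Mao and Wein, 2021).

Our instance has no Gaussian background, so each atom must be hidden by the others. The others do not act like independent noise, because the sample size exceeds the block dimension and the covariance can be learned. We use the dual-certificate principle of Sohn and Wein (2025); see also Wein (2023). The new part is the certificate. We regard an atom and its codes as a spin system, and expand a four-point correlation as a power series in the *pair correlations*. This change of variables is known from the inverse Ising problem (Sessak and Monasson, 2009). Here it absorbs the covariance exactly. We bound the remaining coefficients by complex analysis, using a zero-free region in the style of Barvinok (2016).

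### 1.4 Paper Organization

Section 2 gives the model and the main results. Sections 3 and 4 describe the two stages of the algorithm. Section 5 presents the lower bound, and Section 6 lists open questions. The longer proofs are in the appendices.

## 2. Setup and Main Results

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. A symmetric tensor $T$ of order four is a multilinear form. It is also a self-adjoint map on matrices, $T(X)_{ab}=\sum_{c,e}T_{abce}X_{ce}$. If $\Phi$ has columns $\phi_1,\dots,\phi_N$, we set
$$\|T\|_\Phi=\max_{l_1,\dots,l_4}|T(\phi_{l_1},\phi_{l_2},\phi_{l_3},\phi_{l_4})|.$$

"With high probability" (w.h.p.) means with probability $1-O(1/n)$. The symbols $\widetilde O$ and $\widetilde\Omega$ hide polylogarithmic factors. Constants $C,c$ may change from line to line. In the upper bounds they depend only on the parameters $L,B$ below, and in the lower bound they are absolute. We treat convex programs and eigenvector computations as exact; the estimates tolerate inverse-polynomial errors.

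### 2.2 Model

We observe $p$ independent copies of
$$y=Dx+\varepsilon,\qquad D=\Phi A.$$
Here $\Phi\in\mathbb R^{n\times N}$ is any known matrix with unit columns, and $A\in\mathbb R^{N\times m}$ is unknown. Let $a_i$ and $d_i=\Phi a_i$ be the columns of $A$ and $D$. Put $\theta=k/m\le1$ and fix constants $L,B\ge1$. The dictionary satisfies:

- **A1.** $\|d_i\|=1$ and $\|a_i\|_1\le\sqrt r$ for all $i$.
- **A2.** $\|D\|^2\le L$.
- **A3.** $|\langle d_i,d_j\rangle|\le\mu$ for $i\ne j$, where $\mu>0$ is a small constant depending only on $L,B$.

The codes and the noise satisfy:

- **B1.** The $x_i$ are independent and symmetric, and $\mathbb E|x_i|^q\le\theta(B\sqrt q)^q$ for all $q\ge2$.
- **B2.** $c_i:=\mathbb Ex_i^4-3(\mathbb Ex_i^2)^2\ge\theta/B$.
- **B3.** $\varepsilon$ is a centered Gaussian vector independent of $x$, with unknown covariance $\preceq\sigma^2I$.

If $\Phi$ is orthonormal, then A1 holds for $r$-sparse unit columns. For general $\Phi$ it holds for $r$-sparse columns of bounded norm, after multiplying $r$ by a constant. Assumption A2 implies $m\le Ln$.

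Assumptions B1 and B2 hold when each $x_i$ is nonzero with probability $\theta\le1/4$ and its nonzero value is symmetric and sub-Gaussian with unit variance. This is the Bernoulli counterpart of the model of Nguyen et al., who bound the support size. The case $\theta=1$ is ICA with positive kurtosis.

Define $\nu=\max_{l,i}|\langle\phi_l,d_i\rangle|$. Since $1=\langle d_i,\Phi a_i\rangle\le\nu\sqrt r$, we have $r\nu^2\ge1$.

**Definition 1.** A matrix $\widehat D$ is *$\delta$-close* to $D$ if, after permuting its columns and changing their signs, $\|\widehat d_i-d_i\|\le\delta$ for all $i$.

We estimate $D$ because a redundant $\Phi$ need not determine $A$ from $D$. If $\Phi$ is orthonormal and $a_i$ is $r$-sparse, the $r$ largest entries of $\Phi^T\widehat d_i$ estimate $a_i$ to within $2\delta$.

### 2.3 Main Results

**Theorem 1 (Efficient learning).** *Assume A1–A3 and B1–B3, and let $\delta\in(0,1)$. Suppose that*
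$$p\ \ge\ C\,\delta^{-4}\log^{16}(2nNp)\cdot r^4\Big(\frac{(\theta+\sigma^2)^4}{\theta^2}+\frac{\nu^6}{\theta}\Big).\tag{1}$$
*Then Algorithms 1 and 2 run in time polynomial in $n,N,p$. With high probability they return $\widehat A$ such that $\|\widehat a_i\|_1\le\sqrt r$ for all $i$ and $\Phi\widehat A$ is $\delta$-close to $D$.*

**Theorem 2 (Low-degree hardness, informal).** *Let $\log^2n\le r\le\sqrt n$, $\theta\le1/20$ and $\theta r\ge C\Delta^{10}$. There is a distribution over flat $r$-sparse dictionaries, with $\Phi=I$ and $m=\Theta(n)$, on which polynomials of degree $\Delta$ achieve only trivial error unless $p\ge\theta^2r^4/(C\Delta^{30})$.*

The precise statement is Theorem 7.

**Theorem 3 (Unlimited computation).** *Assume A1–A3 and B1–B3 with $\sigma^2\le\theta$. If $p\ge C\delta^{-8}(r/\theta)\log(2nN)$, then some estimator is $\delta$-close to $D$ w.h.p.*

For flat atoms, $\sigma^2\le\theta$ and $\theta r\ge1$, the bound (1) is $\widetilde O(\theta^2r^4)$ at constant accuracy. This matches Theorem 2 for every polylogarithmic degree, and exceeds Theorem 3 by the factor $(\theta r)^3$. When $\theta$ is a constant, flatness is not needed.

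## 3. Stage 1: Initialization

Replacing $\Phi$ by $[\Phi,-\Phi]$, we may assume that its columns are closed under negation and that $A\ge0$. Cumulants add over independent summands and vanish for Gaussians. The fourth cumulant of $y$, multiplied by $B/\theta$, is therefore
$$K=\sum_i\kappa_id_i^{\otimes4}=\sum_i(w_i^*)^{\otimes4},\qquad\kappa_i=Bc_i/\theta,\quad w_i^*=\kappa_i^{1/4}d_i.$$
With $\Lambda=16B^5L$, our assumptions give
$$1\le\kappa_i\le\Lambda,\qquad\sum_i\kappa_id_id_i^T\preceq\Lambda I.\tag{2}$$

Let $\mathcal K$ be the set of symmetric tensors $T$ with the following two properties.

- **(K1)** $\langle X,T(X)\rangle\ge0$ for all symmetric $X$, and $T(I)\preceq\Lambda I$.
- **(K2)** There are matrices $Q_{ll'}\succeq0$ with $\sum_{l,l'}Q_{ll'}\preceq\Lambda rI$ and $T(X)=\sum_{l,l'}\langle Q_{ll'},X\rangle\,\phi_l\phi_{l'}^T$ for all $X$.

These are semidefinite constraints of polynomial size. The tensor $K$ satisfies them with $Q_{ll'}=\sum_i\kappa_iA_{li}A_{l'i}d_id_i^T$. We also use the convex set
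$$P=\{\Phi a:\ \|a\|_1\le\sqrt r,\ \|\Phi a\|\le1\},$$
which contains every $\pm d_i$. Let $\gamma>0$ be a sufficiently small constant depending only on $\Lambda$. We take $\mu=\gamma/\Lambda$ in A3 and set $\eta=\gamma^4\delta^2/(16\Lambda^3)$.

> **Algorithm 1: Cumulant Repair and Rounding**
>
> 1. With $\widehat{\mathbb E}$ the sample mean and $z_j=\langle v_j,y\rangle$, define
> $$\widehat K(v_1,\dots,v_4)=\tfrac B\theta\big(\widehat{\mathbb E}z_1z_2z_3z_4-\widehat{\mathbb E}z_1z_2\,\widehat{\mathbb E}z_3z_4-\widehat{\mathbb E}z_1z_3\,\widehat{\mathbb E}z_2z_4-\widehat{\mathbb E}z_1z_4\,\widehat{\mathbb E}z_2z_3\big).$$
> 2. Find $K'\in\mathcal K$ with $\|K'-\widehat K\|_\Phi\le\eta/r^2$.
> 3. Start with an empty list and repeat $n^C$ times:
>    - Draw a standard Gaussian element $G$ of the space of symmetric matrices.
>    - Let $v$ be a top unit eigenvector of $K'(G)$, and let $\lambda=K'(v,v,v,v)$.
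>    - Say that $v$ *passes* if $\lambda\ge\frac12$ and $\|K'(vv^T)-\lambda vv^T\|\le28\Lambda\gamma$.
>    - If $v$ passes and $|\langle v,v'\rangle|<\frac12$ for every listed $v'$, add $(v,\lambda)$ to the list.
> 4. Return $K'$ and the list.

**Theorem 4.** *Under the hypotheses of Theorem 1, the following holds w.h.p. The error $E=K'-K$ satisfies*
$$\sup_{\|v\|\le1}\|E(vv^T)\|_F\le\gamma,\qquad\sup_{u\in P}\|E(uu^T)\|_F\le\gamma\delta.\tag{3}$$
*The list has exactly $m$ entries, and up to order and signs,*
$$\|v_i-d_i\|\le C_1\gamma,\qquad\|\lambda_i^{1/4}v_i-w_i^*\|\le C_1\gamma,\tag{4}$$
*where $C_1$ depends only on $\Lambda$.*

The theorem is the combination of three lemmas. The first is the only one that involves the samples. It also shows that Step 2 is feasible.

**Lemma 1.** *If (1) holds, then $\|\widehat K-K\|_\Phi\le\eta/r^2$ w.h.p.*

For the second lemma we record some consequences of (K1). By symmetry of $T$, we have $w^TT(vv^T)w=\langle X,T(X)\rangle$ for $X=\frac12(vw^T+wv^T)$. Hence $T(vv^T)\succeq0$, and its trace is $v^TT(I)v\le\Lambda\|v\|^2$. In particular $T$ preserves the semidefinite order. For symmetric $X$ it follows that
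$$\|T(X)\|_*\le\Lambda\|X\|_*,\qquad\|T(X)\|\le\Lambda\|X\|.\tag{5}$$
The eigenvalues of the map $T$ therefore lie in $[0,\Lambda]$. The identity $T(u,u,u,u)-T(v,v,v,v)=\langle uu^T-vv^T,T(uu^T+vv^T)\rangle$ shows that the quartic form is $4\Lambda$-Lipschitz on the unit ball.

**Lemma 2.** *If $K'\in\mathcal K$ and $\|K'-K\|_\Phi\le2\eta/r^2$, then (3) holds.*

*Proof.* For a matrix $M$, let $|M|$ be the least value of $\sum|c_{ll'}|$ over all representations $M=r\sum c_{ll'}\phi_l\phi_{l'}^T$. For symmetric $X$, for all $M,M'$ with $|M|,|M'|<\infty$, and for $u\in P$,
$$\|E(X)\|_*\le2\Lambda\|X\|_*,\quad|E(X)|\le2\Lambda\|X\|_*,\quad|\langle M',E(M)\rangle|\le2\eta|M||M'|,\quad|uu^T|\le1.\tag{6}$$
The first bound is (5). The second follows by applying (K2) to each term of the eigendecomposition of $X$. The last two follow from the definitions.

Let $\|v\|\le1$, $M=E(vv^T)$ and $M'=E(M)$. Then $\|M\|_*\le2\Lambda$, $|M|\le2\Lambda$ and $|M'|\le4\Lambda^2$. Therefore
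$$\|M'\|_F^2=\langle M',E(M)\rangle\le16\Lambda^3\eta\le\gamma^4.$$
Since $E$ is self-adjoint, $\|M\|_F^2=\langle vv^T,M'\rangle\le\|M'\|_F\le\gamma^2$. If $v\in P$, we get directly $\|M\|_F^2=\langle M,E(vv^T)\rangle\le4\Lambda\eta\le\gamma^2\delta^2$. ∎

**Lemma 3.** *If $K'$ satisfies (K1) and (3), then w.h.p. Step 3 returns exactly $m$ pairs, and they satisfy (4).*

Lemma 3 is proved in Appendix B and Lemma 1 in Appendix D.

## 4. Stage 2: Descent

Stage 1 gives constant accuracy. Tensor power iteration alone would leave a bias, because the atoms are not orthogonal. We therefore subtract the current estimates of all other atoms. Before each step, a convex projection keeps the spectral norm of the estimate bounded. No fresh samples are used.

> **Algorithm 2: Descent by Residual Removal**
>
> 1. Let $u_i$ be the Euclidean projection of $v_i$ onto $P$. Set $w_i^0=\lambda_i^{1/4}v_i$ and $\delta_s=2^{-s}C_1\gamma$.
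> 2. For $s=0,1,\dots$, as long as $\delta_s>\delta/2$:
>    - Find a matrix $\widetilde W$ with $\|\widetilde W\|^2\le\Lambda$ and $\|\widetilde w_i-w_i^s\|\le\delta_s$ for all $i$.
>    - Set $g_i=K'(u_iu_i^T)u_i-\sum_{j\ne i}\langle\widetilde w_j,u_i\rangle^3\widetilde w_j$.
>    - Set $w_i^{s+1}=g_i/\langle g_i,u_i\rangle^{3/4}$.
> 3. Normalize each final $w_i^s$ and project it onto $P$. Return its coefficient vector $\widehat a_i$.

**Theorem 5.** *If (3) and (4) hold, then every step of Algorithm 2 is feasible, and $\|w_i^s-w_i^*\|\le\delta_s$ for all $i$ and all iterates.*

The proof is in Appendix C.

*Proof of Theorem 1.* By Theorems 4 and 5, the last iterate is within $\delta/2$ of $w_i^*$. Since $\|w_i^*\|\ge1$, its normalization is within $\delta$ of $d_i$. Projection onto $P$ does not increase this distance. There are $O(1+\log(1/\delta))$ descent steps, and each step of either algorithm takes polynomial time. ∎

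## 5. A Matching Computational Lower Bound

Let $\mathrm{Ter}(z)$ be the law that gives probability $z/2$ to each of $\pm1$ and probability $1-z$ to $0$. The core result concerns the product of two random sparse matrices.

**Theorem 6.** *There is an absolute integer constant $C_0$ with the following property. Let $H\in\mathbb R^{n_0\times m_0}$ and $X\in\mathbb R^{m_0\times p}$ be independent, with i.i.d. $\mathrm{Ter}(\rho)$ and $\mathrm{Ter}(\theta)$ entries respectively. Here $n_0\ge4$ and $\rho,\theta\le1/20$. Let $\Delta\ge1$ be an integer, and suppose that*
$$m_0\ge C_0n_0,\qquad\min(\rho,\theta)\sqrt{m_0}\ge C_0\Delta^5,\qquad p\le\frac{\theta^2m_0^2}{C_0\Delta^{10}}.$$
*Put $Y=HX$ and $\tau=\sum_iH_{1i}H_{2i}H_{3i}H_{4i}$. Then every polynomial $f$ of degree at most $\Delta$ satisfies*
$$\big(\mathbb E[f(Y)\tau]\big)^2\le\frac{C_0\Delta^4}{m_0}\,\mathbb E[f(Y)^2]\,\mathbb E[\tau^2].$$

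The proof is in Appendix E. To apply the theorem, we take the largest block in which $r$-sparse columns meet the condition on $\rho$.

**The hard ensemble.** Given $n,r,\theta,\Delta$, set
$$n_0=\Big\lfloor\frac{r^2}{4C_0\Delta^{10}}\Big\rfloor,\qquad m_0=C_0n_0,\qquad\rho=\frac r{2n_0}.$$
Let $\bar A$ be block diagonal, with $\lfloor n/n_0\rfloor$ independent copies of $\sqrt{2/r}\,H$, and pad it with zero rows to height $n$. It has $m=\Theta(n)$ columns $\bar a_i$. The samples are $y=\bar Ax$, where the $x_i$ are i.i.d. $\mathrm{Ter}(\theta)$.

Atoms are defined only up to order and sign, so the quantity to be estimated must be invariant under both. We take $T^\circ$ to be the tensor $\sum_i\bar a_i^{\otimes4}$ with all entries that have a repeated index set to zero.

**Theorem 7.** *There is an absolute constant $C$ such that the following holds for large $n$. Let $\log^2n\le r\le\sqrt n$, $\theta\le1/20$ and $\theta r\ge C\Delta^{10}$.*

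*(a) With high probability, after normalizing the columns, the ensemble satisfies A1–A3 and B1–B3 with $\Phi=I$, $\sigma=0$ and absolute constants $L,B$. Its columns are $r$-sparse and $\nu\le2/\sqrt r$.*

*(b) We have $\mathbb E\|T^\circ\|_F^2=(1-o(1))m$. On the event in (a), any $\delta$-close dictionary yields an estimate of $T^\circ$ with squared error at most $(C\delta^2+o(1))m$.*

*(c) If $p\le\theta^2r^4/(C\Delta^{30})$, then every tensor $f$ whose entries are polynomials of degree at most $\Delta$ in the samples satisfies*
$$\mathbb E\|f-T^\circ\|_F^2\ge(1-r^{-1/2})\,\mathbb E\|T^\circ\|_F^2.$$
*This remains true if independent Gaussian noise is added to the samples.*

Thus learning the dictionary gives a good estimate of $T^\circ$, while low-degree estimators do essentially no better than the zero tensor.

*Proof.* The hypotheses give $r\ge20C\Delta^{10}$. For large $C$, it follows that $10r\le n_0\le n$, $\rho\le1/20$ and $m_0\ge r^2/(8\Delta^{10})$.

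(a) Apply Bernstein's inequality and a union bound. With high probability, each column of each copy of $H$ has $r/2+O(\sqrt{r\log n})$ nonzero entries, and distinct columns have inner product $O(\sqrt{r\log n})=o(r)$. Fact 3 in Appendix A gives $\|H\|=O(\sqrt r)$ for all copies. So the columns of $\bar A$ have norm $1+o(1)$, and their normalizations satisfy A1–A3 and the bound on $\nu$. We move the norms into the codes, whose fourth cumulants become $(1+o(1))(\theta-3\theta^2)\ge\theta/2$. Hence $B=2$ works.

(b) An entry of $T^\circ$ with four distinct indices in one block has second moment $m_0\rho^4(2/r)^4=m_0/n_0^4$. All other entries vanish. This gives the first claim.

Given a $\delta$-close estimate, project its columns onto the unit ball and then clip its singular values at $\sqrt L$. Neither operation increases a column norm or the Frobenius distance to $D$. Call the result $\widetilde D$. The difference $\sum_i(\widetilde d_i^{\otimes4}-d_i^{\otimes4})$ telescopes into four sums. Up to the order of the factors, each has the form $\sum_i(\widetilde d_i-d_i)\otimes t_i$, where $t_i$ is a tensor product of three vectors from $\{d_i,\widetilde d_i\}$. The Gram matrix of the $t_i$ is an entrywise product of three Gram matrices, each with norm at most $L$ and diagonal at most $1$. By Schur's inequality its norm is at most $L$. The difference therefore has Frobenius norm at most $4\delta\sqrt{Lm}$. The same argument shows that replacing $d_i$ by $\bar a_i$ costs $o(\sqrt m)$.

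(c) We have $\rho\sqrt{m_0}\ge C_0\Delta^5$ by the choice of $n_0$, and $\theta\sqrt{m_0}\ge\theta r/(3\Delta^5)\ge C_0\Delta^5$. Also $\theta^2m_0^2/(C_0\Delta^{10})\ge\theta^2r^4/(64C_0\Delta^{30})\ge p$. So Theorem 6 applies, and its factor is at most $8C_0\Delta^{14}/r^2\le r^{-1/2}$.

Fix an entry of $T^\circ$ with distinct indices in one block. Average the corresponding entry of $f$ over the other blocks and the noise. This increases neither its degree nor its mean squared error. By Theorem 6 and symmetry among rows, that error is at least $1-r^{-1/2}$ times the second moment of the entry. Sum over the entries. ∎

For $\sqrt n<r\le n/10$, Theorem 6 can be applied to a single block with $n_0=n$. When $r,k\gg\sqrt n$ it gives the lower bound $\widetilde\Omega(k^2)$. At linear sparsity this is the rate $n^2$ that Auddy and Yuan (2023) obtain for unstructured square ICA.

## 6. Conclusion

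Double-sparse dictionaries can be learned in polynomial time over any base dictionary, for any atom sparsity, and up to linear code sparsity. For flat atoms with $kr\gg m$ and $r\le\sqrt n$, our algorithm and our low-degree bound meet at $k^2r^4/m^2$ samples, while $\widetilde O(mr/k)$ samples suffice statistically.

Several questions remain. We do not claim optimality when $kr\ll m$, or for atoms that are not flat when $k\ll m$. The lower bound uses $m\ge Cn$, and sparse orthogonal dictionaries may be easier. It would also be useful to derive the gap from a standard assumption such as planted clique, and to replace the semidefinite program by a practical method.

## Appendix A. Auxiliary Results

We use the following known facts. Their constants are absolute.

**Fact 1** (Rosenthal's inequality; Johnson et al., 1985). For independent centered $\xi_i$ and $q\ge2$,
$$\Big\|\sum\xi_i\Big\|_{L^q}\le Cq\Big[\Big(\sum\mathbb E\xi_i^2\Big)^{1/2}+\Big(\sum\mathbb E|\xi_i|^q\Big)^{1/q}\Big].$$

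**Fact 2** (Tropp, 2015, Theorem 4.1.1). For symmetric $n\times n$ matrices $M_j$ and independent standard Gaussians $g_j$, we have $\mathbb E\|\sum g_jM_j\|\le\sqrt{2\log(2n)}\,\|\sum M_j^2\|^{1/2}$.

**Fact 3** (Bandeira and van Handel, 2016, Corollary 3.12, applied to the symmetric dilation). If $H$ is an $n_0\times m_0$ matrix with i.i.d. $\mathrm{Ter}(\rho)$ entries and $m_0\ge n_0$, then $\mathbb P(\|H\|\ge3\sqrt{\rho m_0}+t)\le2m_0\exp(-ct^2)$.

**Fact 4** (Maurey's lemma; Pisier, 1981). Every subset of $\sqrt r\,\mathrm{conv}\{\phi_1,\dots,\phi_N\}$ contains an $\epsilon$-net of itself with at most $N^{\lceil4r/\epsilon^2\rceil}$ points.

**Fact 5** (Median of means; see Lugosi and Mendelson, 2019). Let $\beta\le1/2$ and $p\ge C\log(1/\beta)$. From $p$ samples of a variable with variance $V$, one can estimate its mean to within $C\sqrt{V\log(1/\beta)/p}$ with probability $1-\beta$.

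## Appendix B. Analysis of the Initialization Algorithm

We prove Lemma 3. Write $\Pi_i=d_id_i^T$. By (2) and A3,
$$0\preceq K(\Pi_i)-\kappa_i\Pi_i=\sum_{j\ne i}\kappa_j\langle d_j,d_i\rangle^2\Pi_j\preceq\mu^2\Lambda I.$$
Together with (3), this gives
$$\|K'(\Pi_i)-\kappa_i\Pi_i\|\le2\gamma.\tag{7}$$

**Claim 1.** *Every unit vector $v$ that passes is within $170\Lambda^2\gamma$ of some $\pm d_i$.*

*Proof.* Choose $i$ to maximize $b=\langle d_i,v\rangle^2$. Then $\frac12-\gamma\le K(v,v,v,v)\le b\Lambda$, so $b\ge1/(4\Lambda)$. The test and (3) give $\|K(vv^T)-\lambda vv^T\|\le29\Lambda\gamma$. Moreover,
$$\|K(vv^T)d_i-\kappa_ib\,d_i\|\le\sum_{j\ne i}\kappa_j\langle d_j,v\rangle^2|\langle d_j,d_i\rangle|\le\mu\Lambda=\gamma.$$
So $\kappa_ib\,d_i$ is within $30\Lambda\gamma$ of the line through $v$. The sine of the angle between $d_i$ and this line is at most $120\Lambda^2\gamma$. The distance from $v$ to $\pm d_i$ is at most $\sqrt2$ times that sine. ∎

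**Claim 2.** *Fix $i$. With probability at least $n^{-C}$, one trial produces a vector $v$ that passes and satisfies $\|vv^T-\Pi_i\|\le6\gamma$.*

*Proof.* Let $X_j$ be an orthonormal eigenbasis of $K'$ on symmetric matrices, with eigenvalues $\zeta_j\in[0,\Lambda]$. Then $K'(G)=\sum_jg_j\zeta_jX_j$ with independent standard Gaussians $g_j$. Symmetry of the tensor gives $(\sum_j\zeta_jX_j^2)_{ab}=\sum_cK'_{accb}=K'(I)_{ab}$. Hence $\sum_j\zeta_j^2X_j^2\preceq\Lambda^2I$, and Fact 2 yields
$$\mathbb E\|K'(G)\|\le t:=\Lambda\sqrt{2\log(2n)}.$$

Write $G=g\Pi_i+G^\perp$, where $g$ is a standard Gaussian independent of $G^\perp$. By Jensen's inequality, $\mathbb E\|K'(G^\perp)\|\le t$. With probability at least $\frac12\mathbb P(g\ge2t/\gamma)\ge n^{-C}$, we therefore have both $\|K'(G^\perp)\|\le2t$ and $g\ge2t/\gamma$.

On this event, (7) gives $\|K'(G)/g-\kappa_i\Pi_i\|\le3\gamma$. The top eigenvalue of $K'(G)/g$ is thus at least $1/2$. Projecting the eigenvector equation orthogonally to $d_i$ gives $\|vv^T-\Pi_i\|=\|(I-\Pi_i)v\|\le6\gamma$. By (5) and (7),
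$$\|K'(vv^T)-\kappa_ivv^T\|\le6\Lambda\gamma+2\gamma+6\Lambda\gamma\le14\Lambda\gamma.$$
Hence $|\lambda-\kappa_i|\le14\Lambda\gamma$, and $v$ passes. ∎

Since $m\le Ln$, polynomially many trials produce such a vector for every $i$ w.h.p. By Claim 1 and A3, two passing vectors have absolute inner product at least $1/2$ exactly when they are close to the same atom, up to sign. So the list contains one vector per atom. Finally, the Lipschitz bound after (5) and inequality (7) give $|\lambda_i-\kappa_i|\le4\Lambda\|v_i-d_i\|+2\gamma$. This proves (4). ∎

## Appendix C. Analysis of the Descent Algorithm

We prove Theorem 5 by induction on $s$. Constants in this proof depend on $\Lambda$ but not on $\gamma$. The case $s=0$ is (4). Since $d_i\in P$, we also have $\|u_i-d_i\|\le C_1\gamma$.

By (2), the matrix $W^*$ with columns $w_i^*$ satisfies $\|W^*\|^2\le\Lambda$. By the induction hypothesis it is a feasible choice of $\widetilde W$. Every feasible choice satisfies $\|\widetilde w_j-w_j^*\|\le2\delta_s$.

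Fix $i$. For $j\ne i$, put $\alpha_j=\langle w_j^*,u_i\rangle$ and $\beta_j=\langle\widetilde w_j,u_i\rangle$. Then
$$|\alpha_j-\beta_j|\le2\delta_s,\qquad|\alpha_j|,|\beta_j|\le C\gamma,\qquad\|\alpha\|^2,\|\beta\|^2\le\Lambda.$$
With $g_i^*=\langle w_i^*,u_i\rangle^3w_i^*$, we have
$$g_i-g_i^*=E(u_iu_i^T)u_i+\sum_{j\ne i}(\alpha_j^3-\beta_j^3)w_j^*+\sum_{j\ne i}\beta_j^3(w_j^*-\widetilde w_j).$$

We bound the three terms in turn.

- By (3), the first has norm at most $\gamma\delta\le2\gamma\delta_s$.
- Since $|\alpha_j^3-\beta_j^3|\le3\delta_s(\alpha_j^2+\beta_j^2)$, the coefficient vector of the second has norm at most $C\gamma\delta_s$. Multiplying by $W^*$ costs a factor $\sqrt\Lambda$.
- The third has norm at most $2\delta_s\sum_j|\beta_j|^3\le C\gamma\delta_s$.

The map $g\mapsto g/\langle g,u_i\rangle^{3/4}$ sends $g_i^*$ to $w_i^*$. Since $\langle g_i^*,u_i\rangle\ge1/2$ and $\|g_i^*\|\le\Lambda$, it is $C$-Lipschitz on the ball of radius $1/4$ around $g_i^*$. For small $\gamma$ we conclude that $\|w_i^{s+1}-w_i^*\|\le C\gamma\delta_s\le\delta_{s+1}$. ∎

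## Appendix D. Sample Complexity

### D.1 Proof of Lemma 1

Put $\omega^2=\theta+\sigma^2$ and $V=\omega^8+\theta\nu^6$. The variable $z_l=\langle\phi_l,y\rangle$ is $\sum_i\langle\phi_l,d_i\rangle x_i$ plus a Gaussian of variance at most $\sigma^2$. The coefficients are bounded by $\nu$, and their squares sum to at most $L$. Fact 1 and B1 give
$$\|z_l\|_{L^q}\le Cq^{3/2}\big(\omega+\theta^{1/q}\nu^{1-2/q}\big).$$
Since $\theta^{1/q}\nu^{1-2/q}\le\max(\sqrt\theta,\nu)$, we obtain
$$\mathbb Ez_l^2\le C\omega^2,\quad\mathbb Ez_l^4\le C(\omega^4+\theta\nu^2),\quad\mathbb Ez_l^8\le CV,\quad\|z_l\|_{L^q}\le Cq^{3/2}(\omega+\nu).\tag{8}$$

Take $q=5\log(2nNp)$. Apply Fact 1 to the sample mean of a product of two or four of the $z_l$, and bound the moments of the product by (8) and Hölder's inequality. Markov's inequality and a union bound show that w.h.p., for all indices,
$$|(\widehat{\mathbb E}-\mathbb E)z_{l_1}z_{l_2}z_{l_3}z_{l_4}|\le Cq^7\Big(\sqrt{V/p}+\frac{(\omega+\nu)^4}p\Big),$$
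$$|(\widehat{\mathbb E}-\mathbb E)z_{l_1}z_{l_2}|\le\epsilon_2:=Cq^4\Big(\sqrt{(\omega^4+\theta\nu^2)/p}+\frac{(\omega+\nu)^2}p\Big).$$

A product of two second moments has error at most $C\omega^2\epsilon_2+\epsilon_2^2$. Considering $\nu\le\omega$ and $\nu>\omega$ separately shows that $\omega^4\theta\nu^2\le V$. Therefore
$$\|\widehat K-K\|_\Phi\le\frac{Cq^8}\theta\Big(\sqrt{V/p}+\frac{(\omega+\nu)^4}p\Big).$$

Let $p_0=r^4V/\theta^2$. From $r\nu^2\ge1$ we get $1\le r^2\nu^4/\theta\le p_0$. Also $r^2\omega^4/\theta\le\sqrt{p_0}\le p_0$. Hence
$$r^2\|\widehat K-K\|_\Phi\le Cq^8\big(\sqrt{p_0/p}+p_0/p\big).$$
Condition (1) says that $p\ge C\delta^{-4}q^{16}p_0$ with a large constant, so the right side is at most $\eta$. ∎

### D.2 Proof of Theorem 3

We use robust estimates on a net, as Auddy and Yuan (2023) do for ICA. Let $\epsilon=c\eta$ with $c$ small. By Fact 4, $P$ has an $\epsilon$-net $\mathcal N\subseteq P$ with $\log|\mathcal N|\le Cr\epsilon^{-2}\log(2N)$.

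For $u\in\mathcal N$, the bounds (8) hold for $z=\langle u,y\rangle$ with $\nu=1$. So $\mathbb Ez^2$, $\mathbb Ez^4$ and $\mathbb Ez^8$ are all $O(\theta)$. By Fact 5 and the hypothesis on $p$, we can estimate $\mathbb Ez^2$ and $\mathbb Ez^4$ to within $\epsilon\theta$, simultaneously for all $u\in\mathcal N$ w.h.p. This determines $K(u,u,u,u)$ to within $C\epsilon$.

Now search for a tensor $K'=\sum_{j\le m}\kappa_j'(d_j')^{\otimes4}$ that matches these estimates to within $C\epsilon$. We require unit vectors $d_j'\in P$, weights $\kappa_j'\ge0$, and $\sum_j\kappa_j'd_j'd_j'^T\preceq\Lambda I$. The tensor $K$ qualifies, and every such tensor satisfies (K1). By the Lipschitz bound, $E=K'-K$ obeys $|E(u,u,u,u)|\le C\epsilon$ on all of $P$. Polarizing with the points $u,w,(u\pm w)/2\in P$ gives $|E(u,u,w,w)|\le3C\epsilon\le2\eta$.

Redefine $|M|$ as the infimum of $\sum|c_j|$ over representations $M=\sum c_ju_ju_j^T$ with $u_j\in P$. All four bounds in (6) hold for this norm. In particular, the second follows from $\sum_j\kappa_j'|d_j'^TXd_j'|\le\Lambda\|X\|_*$ and the same bound for $K$. The proof of Lemma 2 uses only (6), so (3) holds. Lemma 3 and Theorem 5 now give a $\delta$-close dictionary. ∎

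## Appendix E. Analysis of the Lower Bound

We prove Theorem 6. Throughout this appendix we write $n,m$ for $n_0,m_0$.

### E.1 One Atom as a Spin System

There are $n+p$ *sites*: the $n$ rows and the $p$ columns of $Y$. Rows $1,2,3,4$ are the *roots*. Set $z_v=\rho$ for a row and $z_v=\theta$ for a column. Let $s$ have independent coordinates $s_v\sim\mathrm{Ter}(z_v)$. Column $i$ of $H$ and row $i$ of $X$ together form a copy $s^{(i)}$ of $s$, and the $m$ copies are independent.

An *edge* is a row–column pair, a pair of distinct rows, or a loop at a row. For an edge $e=\{u,v\}$, put $s^e=s_us_v$ and
$$\chi_e(s)=\frac{s_us_v}{z_uz_v}\quad(u\ne v),\qquad\chi_e(s)=\frac{s_v^2-z_v}{z_v(1-z_v)}\quad(u=v).$$
By symmetry and independence, the $\chi_e$ are centered and pairwise uncorrelated. They also satisfy
$$\mathbb E\chi_e^2\le\frac1{z_uz_v},\qquad\mathbb E[\chi_es^{e'}]=\mathbf 1[e=e'].\tag{9}$$

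Given complex couplings $J=(J_e)$, define
$$Z=\mathbb E\exp\Big(\sum_eJ_es^e\Big),\qquad\langle g\rangle=\frac1Z\,\mathbb E\Big[g(s)\exp\Big(\sum_eJ_es^e\Big)\Big].$$
Put $U_e(J)=\langle\chi_e\rangle$ and $\psi(J)=\langle s_1s_2s_3s_4\rangle$. By (9), $U(0)=0$ and the derivative of $U$ at $0$ is the identity. Near the origin there is therefore a unique power series $F$ with
$$\psi(J)=F(U(J)),\qquad F(U)=\sum_\alpha F_\alpha U^\alpha.\tag{10}$$

We view $\alpha$ as a multigraph with $|\alpha|$ edges. Its vertices are the sites of positive degree, and a loop counts twice toward the degree. We write $\alpha!=\prod_e\alpha_e!$.

**Lemma 4.** *If $F_\alpha\ne0$, then:*

*(a) the roots have odd degree, and all other sites have even degree;*

*(b) every connected component of $\alpha$ contains a root;*

*(c) every column that is a vertex of $\alpha$ has degree at least four.*

*Proof.* (a) Fix a site $v$ and negate $J_e$ on every non-loop edge at $v$. This has the same effect as replacing $s_v$ by $-s_v$. It negates the corresponding $U_e$, and it negates $\psi$ exactly when $v$ is a root.

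(b) Let $S$ be a set of sites containing no root. Consider the subspace on which all coordinates joining $S$ to its complement vanish. For $J$ in this subspace, the two groups of spins decouple. Each group is symmetric under a global change of sign, so $U(J)$ lies in the same subspace. Thus $U$ restricts to a local bijection of the subspace. There, $\psi$ depends only on the couplings outside $S$. These are determined by the $U_e$ outside $S$, by local invertibility for the smaller system. So the restriction of $F$ does not depend on the $U_e$ inside $S$. Apply this with $S$ the vertex set of a component without roots.

(c) Fix a column $j$ and let $w=(J_{\{l,j\}})_l$. Put $\ell=\sum_lw_ls_l$. Averaging over $s_j$ produces the factor
$$1+\theta(\cosh\ell-1)=\exp\big(\theta\ell^2/2+O(\|w\|^4)\big).$$
The term $\theta\ell^2/2$ is a sum of row–row couplings and loops. Form $J'$ from $J$ by adding these couplings and setting $w$ to zero. Then $\psi$, and every $U_e$ with $j\notin e$, change by $O(\|w\|^4)$, uniformly near the origin. Also $U_e(J')=0$ when $j\in e$.

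Let $U^\circ$ be $U=U(J)$ with the coordinates at $j$ set to zero. We have shown that $F(U)=F(U^\circ)+O(\|w\|^4)$. By the argument in (b) with $S=\{j\}$, the preimage of $U^\circ$ has no couplings at $j$. The inverse map is locally Lipschitz, so $\|w\|=O(\|U-U^\circ\|)$. Hence $F(U)-F(U^\circ)$ vanishes to fourth order in the coordinates at $j$. ∎

Part (c) is the reason for including edges between rows. Columns of degree two would restrict the argument to $p<m$.

### E.2 Bounding the Coefficients

**Lemma 5.** *There is an absolute constant $C$ such that, with the product taken over the vertices of $\alpha$,*
$$|F_\alpha|\le\frac{C^{|\alpha|}}{\alpha!}\prod_vz_v\deg(v)^{\deg(v)}.$$

*Proof.* We let the $z_v$ be separate complex variables with $|z_v|\le1/20$. Expectations become finite sums with weights $1-z_v,z_v/2,z_v/2$. We also add a term $\sum_vh_vs_v$ to the exponent. On vectors indexed by edges, we use the norm $\|J\|_\circ=\max_v\sum_{e\ni v}|J_e|$.

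*Step 1: a zero-free region.* We claim that if $|h_v|+\sum_{e\ni v}|J_e|\le2$ for all $v$, then $Z\ne0$ and $|\langle s_v\rangle|\le1$ for all $v$.

We use induction on the number of sites, the empty system being trivial. Fix $v$. For $t\in[-1,1]$, let $Z'(t)$ be the partition function with $v$ deleted and with fields $h_u+tJ_{\{u,v\}}$. Absent edges have coupling zero. The smaller system satisfies the hypothesis, so $Z'(t)\ne0$ and
$$\Big|\frac d{dt}\log Z'(t)\Big|\le\sum_{u\ne v}|J_{\{u,v\}}|.$$
Summing over $s_v$ gives
$$\frac Z{Z'(0)}=1-z_v+\epsilon_++\epsilon_-,\qquad\epsilon_\pm=\frac{z_v}2\exp(J_{\{v,v\}}\pm h_v)\frac{Z'(\pm1)}{Z'(0)}.$$
Here $|\epsilon_\pm|\le\exp(2)/40<0.19$. Thus $|Z/Z'(0)|\ge0.57$ and $|\langle s_v\rangle|\le0.38/0.57<1$. This proves the claim.

*Step 2: bounds on correlations.* Let $\|J\|_\circ\le1$. By Step 1, $\langle s_u\rangle$ is holomorphic and bounded by $1$ on the polydisc $|h_v|\le1$. At $h=0$ all spins have mean zero, so its derivative in $h_v$ is $\langle s_us_v\rangle$. Cauchy's estimate along a direction with suitable unit phases gives
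$$\sum_v|\langle s_us_v\rangle|\le1\quad\text{at }h=0.$$
Step 1 also gives $|Z(h)/Z(0)|\le\exp(\sum_v|h_v|)$. Since $\psi$ is the coefficient of $h_1h_2h_3h_4$ in this ratio, $|\psi|\le\exp(4)$. From now on $h=0$.

For $u\ne v$, the correlation $\langle s_us_v\rangle$ vanishes when $z_u=0$ or $z_v=0$. Likewise $\langle s_v^2\rangle-z_v$ vanishes when $z_v=0$. So every $U_e$ extends holomorphically to the whole polydisc in $z$. On the torus where all $|z_v|=1/20$, we have $\|U\|_\circ\le400+23$. By the maximum principle, this bound holds on the polydisc.

*Step 3: inversion.* For every $z$, the map $R(J)=U(J)-J$ vanishes to second order at $0$, because the identity in (9) is algebraic. The Schwarz lemma gives $\|R(J)\|_\circ\le500\|J\|_\circ^2$ on the unit ball. By Cauchy's estimate, $R$ is $\frac12$-Lipschitz on the ball of radius $1/4000$.

Let $c=1/8000$. If $\|U\|_\circ\le c$, then $J\mapsto U-R(J)$ is a contraction of that ball. Its iterates from $0$ are holomorphic in $(z,U)$ and converge uniformly to the inverse map. Consequently $F$ is holomorphic and bounded by $\exp(4)$ for $|z_v|<1/20$ and $\|U\|_\circ<c$, and is continuous on the closure. These constants do not depend on the number of sites.

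*Step 4: extracting a coefficient.* By Lemma 4(a), we may assume that all four roots are vertices of $\alpha$. Give each edge $e=\{u,v\}$ of $\alpha$ the radius $c\,\alpha_e/(\deg(u)\deg(v))$, and set all other $U_e$ to zero. This polydisc lies in $\{\|U\|_\circ\le c\}$. Cauchy's estimate and $\alpha_e^{\alpha_e}\ge\alpha_e!$ give, for all $z$,
$$|F_\alpha(z)|\le\frac{\exp(4)\,c^{-|\alpha|}}{\alpha!}\prod_v\deg(v)^{\deg(v)}.$$

Next, $F_\alpha(z)=0$ whenever $z_v=0$ for a vertex $v$ of $\alpha$. If $v$ is a root, this holds because $\psi=0$. Otherwise $s_v$ is identically zero, so $\psi$ and the $U_e$ with $v\notin e$ are those of the system without $v$. Then $F$ does not depend on the coordinates at $v$.

The Schwarz lemma in each of these variables improves the bound by the factor $\prod_v20|z_v|$. There are at most $2|\alpha|$ vertices, so the lemma follows. ∎

### E.3 The Certificate

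The hypotheses imply $\Delta\le m/2$. Let $\alpha$ have edges $e_1,\dots,e_q$, listed with multiplicity, where $q\le\Delta$. With $(m)_q=m(m-1)\cdots(m-q+1)$, define
$$\Gamma_\alpha=\frac1{(m)_q}\sum_{i_1,\dots,i_q\text{ distinct}}\ \prod_{j=1}^q\chi_{e_j}(s^{(i_j)}),\qquad\Gamma=m\sum_{|\alpha|\le\Delta}F_\alpha\Gamma_\alpha.$$

Take $J$ supported on row–column edges. Then $\exp\langle J,Y\rangle=\prod_i\exp(\sum_eJ_e(s^{(i)})^e)$. Independence of the copies gives
$$\mathbb E[\tau\exp\langle J,Y\rangle]=m\,\psi(J)Z^m,\qquad\mathbb E[\Gamma_\alpha\exp\langle J,Y\rangle]=U(J)^\alpha Z^m.$$
By (10) and $U(0)=0$, the Taylor coefficients of $\mathbb E[(\tau-\Gamma)\exp\langle J,Y\rangle]$ vanish through order $\Delta$. This says that $\mathbb E[f(Y)\tau]=\mathbb E[f(Y)\Gamma]$ for all $f$ of degree at most $\Delta$. By the Cauchy–Schwarz inequality, it remains to bound $\mathbb E\Gamma^2/\mathbb E\tau^2$.

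The $\chi_e$ are centered and uncorrelated. A term in $\mathbb E[\Gamma_\alpha\Gamma_\beta]$ therefore survives only if both factors use the same copies and assign the same edge to each copy. So the $\Gamma_\alpha$ are orthogonal, and (9) gives
$$\mathbb E\Gamma_\alpha^2=\frac{\alpha!}{(m)_{|\alpha|}}\prod_e(\mathbb E\chi_e^2)^{\alpha_e}\le2^{|\alpha|}\alpha!\prod_v(z_v\sqrt m)^{-\deg(v)}.$$

Define the *excess* of a vertex by $\mathrm{ex}(v)=\deg(v)-1$ for a root, and $\mathrm{ex}(v)=\deg(v)-2$ otherwise. By Lemma 4, we need only consider multigraphs in which all excesses are even and nonnegative, and every column has excess at least two. Let $t$ be the number of non-root vertices and $b$ the total excess. Then $|\alpha|=t+2+b/2$.

A vertex of positive excess has $\deg(v)\le2\,\mathrm{ex}(v)$, and every degree is at most $2\Delta$. Hence $\deg(v)^{2\deg(v)}\le16(2\Delta)^{4\,\mathrm{ex}(v)}$ for every vertex. We also have
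$$\prod_vz_v^2(z_v\sqrt m)^{-\deg(v)}=\rho^4m^{-2-t}\prod_v(z_v\sqrt m)^{-\mathrm{ex}(v)}.$$
Combining these bounds with Lemma 5 and $\mathbb E\tau^2=m\rho^4$, we obtain
$$\frac{\mathbb E\Gamma^2}{\mathbb E\tau^2}\le\frac Cm\sum_\alpha\Big(\frac Cm\Big)^t\prod_v\Big(\frac{C\Delta^4}{z_v\sqrt m}\Big)^{\mathrm{ex}(v)}.\tag{11}$$
The sum is over multigraphs with at most $\Delta$ edges that satisfy the conclusions of Lemma 4.

### E.4 Summing over Multigraphs

By Lemma 4(b), each such multigraph has a spanning forest of four trees, each containing exactly one root. We can specify $\alpha$ by giving:

1. the shape of an ordered forest with four roots and $t$ other vertices, in at most $4^{t+4}$ ways;
2. the site of each non-root vertex, and the excess of every vertex;
3. the remaining $2+b/2$ edges, in at most $(2\Delta)^{4+b}$ ways, since there are at most $2\Delta$ vertices.

Put $\xi_z=C\Delta^5/(z\sqrt m)$. Then (11) is at most
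$$\frac{C\Delta^4}m\Big(\sum_{j\ge0}\xi_\rho^{2j}\Big)^4\ \sum_{t\ge0}\Big[\frac{Cn}m\sum_{j\ge0}\xi_\rho^{2j}+\frac{Cp}m\sum_{j\ge1}\xi_\theta^{2j}\Big]^t.$$
The last inner sum starts at $j=1$ because of Lemma 4(c).

None of the constants so far depends on $C_0$. For large $C_0$, the hypotheses give $\xi_\rho,\xi_\theta\le1/2$, and the bracket is at most
$$C\Big(\frac nm+\frac{p\,\Delta^{10}}{\theta^2m^2}\Big)\le\frac{2C}{C_0}\le\frac12.$$
Therefore $\mathbb E\Gamma^2/\mathbb E\tau^2\le C_0\Delta^4/m$, which proves Theorem 6. ∎
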